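# Nearly Monotone Exploration in Policy Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Proximal updates are meant to make each policy better than the last, while exploration bonuses deliberately steer toward policies that may be worse. The OPPO algorithm of Cai, Yang, Jin and Wang combines the two, and its analysis bounds only the regret. This paper shows that the improvement guarantee nearly survives. Call the sum of all losses in value caused by an algorithm's updates its *degradation*. In linear mixture MDPs with dimension $d$, horizon $H$ and $K$ episodes, unmodified OPPO has degradation $\tilde O(d^2H^3\sqrt{\log|\mathcal A|/K})$, which tends to zero although it is a sum over the whole run. We then determine the price of such a guarantee. For a stationary reward, fixed $d$ and $|\mathcal A|$, and $H2^{-H/6}\le\varepsilon\le H$, the minimax regret among algorithms with degradation at most $\varepsilon$ is $\tilde\Theta(\min\{HK,\sqrt{H^3K}+H^4/\varepsilon\})$. The policy update of OPPO attains this rate when paired with a sharper evaluation step.

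## 1 Introduction

Policy optimization has two kinds of guarantee. The older is monotone improvement. Conservative policy iteration (Kakade and Langford, 2002) and TRPO (Schulman et al., 2015) take small steps so that a new policy is no worse than the one it replaces. These methods do not explore, and efficient convergence to an optimal policy requires a coverage assumption. The newer guarantee is low regret without coverage. Cai et al. (2020) obtain it with Optimistic PPO (OPPO), which adds a bonus to the Q-function before taking a proximal step.

The bonus invalidates the usual argument for improvement. OPPO ascends an objective that is wrong on purpose, and it is most wrong in the unfamiliar regions toward which the policy is being pushed. A regret bound does not repair this, since it allows good policies to be followed by bad ones many times. This leads to the question of this paper:

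<p align="center"><i>Does a proximal update still improve the policy once it is made optimistic,<br>and how much monotonicity must any exploring algorithm give up?</i></p>

We measure the failure of monotonicity by the *degradation*, which for a fixed reward is the total downward variation of the learning curve. Gains do not offset losses, and splitting one loss into many small ones does not help. We prove three results.

First, OPPO with stepsize $\alpha$ has degradation $\tilde O(\alpha d^2H^4)$, even under adversarial rewards. The number of episodes enters only through logarithms, so the published stepsize gives a degradation of order $K^{-1/2}$. For a fixed reward, it follows that the last policy of OPPO is near-optimal. Cai et al. show this only for a policy drawn at random from the run.

Second, a likelihood-based evaluation step lowers the degradation to $\tilde O(\alpha d^2H^3)$. For a fixed reward, it gives degradation $\varepsilon$ with regret $\tilde O(d\sqrt{H^3K}+d^2H^4\log|\mathcal A|/\varepsilon)$. The first term is the unconstrained minimax rate, so the price is additive.

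Third, every algorithm must pay $H^4/\varepsilon$, already with three states, two actions and a free choice of initial policy. The bounds therefore match in $H$, $K$ and $\varepsilon$. We do not determine the optimal dependence of the additive term on $d$ and $|\mathcal A|$.

### 1.1 Related Work

The closest work is Cai et al. (2020), whose setting, algorithm and regret decomposition we use. Later papers sharpen the regret in that setting (He et al., 2022; Ji et al., 2024) and the horizon dependence of policy optimization under bandit feedback (Li and Tsuchiya, 2026). Three other lines of work constrain performance during learning.

- **Monotone improvement.** Improvement guarantees are known with exact evaluation, or with enough samples to certify each step (Kakade and Langford, 2002; Pirotta et al., 2013; Schulman et al., 2015; Agarwal et al., 2021; Papini et al., 2022). They do not give polynomial regret without coverage.
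- **Conservative exploration.** Here the agent must stay within a tolerance $\kappa$ of a given baseline, either cumulatively (Garcelon et al., 2020; Yang et al., 2022) or in each episode (Li et al., 2023). Progress made above the baseline is not protected. The additive term in the lower bound of Yang et al. is at most of order $|\mathcal S||\mathcal A|H^3/\kappa$. Ours has one more factor of $H$ and needs no baseline.
- **Last-iterate guarantees.** Liu et al. (2024) bound the suboptimality of every played policy by using elimination, and show that greedy optimistic algorithms fail to do so at the optimal rate. Tran et al. (2026) give last-iterate guarantees in constrained MDPs. Such bounds confine the learning curve to an envelope, but allow it to oscillate inside.

To our knowledge, no published algorithm has been shown to combine $\sqrt K$-regret without coverage and vanishing degradation. The sources of our technical tools are credited where they are used.

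### 1.2 Notation

We write $[n]=\{1,\dots,n\}$, $z^+=\max\{z,0\}$ and $\|v\|_\Sigma^2=v^\top\Sigma v$. Inner products $\langle\cdot,\cdot\rangle$ are over actions. The letters $C$ and $c$ denote positive absolute constants. For a confidence level $\zeta\in(0,1/3]$, we put $T=HK$ and $L=\log(dT/\zeta)\ge\log 3$. The notation $\tilde O$ and $\tilde\Theta$ hides logarithmic factors.

## 2 Preliminaries

### 2.1 Regret and Degradation

Consider an episodic MDP with countable state space $\mathcal S$, finite action space $\mathcal A$ with $|\mathcal A|\ge2$, horizon $H$, unknown kernels $\mathcal P_h$ and fixed initial state $x_1$. Before episode $k$, the agent chooses a Markov policy $\pi^k$ and the environment chooses rewards $r_h^k:\mathcal S\times\mathcal A\to[0,1]$. Both choices may depend on earlier episodes. The agent then observes its trajectory $(x^k_1,a^k_1,\dots,x^k_{H+1})$ and the functions $r^k$.

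Let $Q_h^{\pi,k}$ be the Q-function of $\pi$ under $r^k$, and let $J_k(\pi)$ be its expected total reward. We write $\mathbb P_hV(x,a)=\sum_{x'}\mathcal P_h(x'|x,a)V(x')$. The symbol $\mathbb E_\pi$ denotes expectation over a fresh trajectory of $\pi$, with everything else held fixed. Define
$$
\mathrm{Regret}(T)=\max_\pi\sum_{k=1}^K\bigl(J_k(\pi)-J_k(\pi^k)\bigr),\qquad
\mathrm{Deg}(T)=\sum_{k=1}^{K-1}\bigl(J_k(\pi^k)-J_k(\pi^{k+1})\bigr)^+ .
$$
Thus each update is judged on the reward that prompted it.

In the *stationary* setting, $r^k$ does not depend on $k$, and we write $J=J_k$ and $J^*=\max_\pi J(\pi)$. Then $J(\pi^k)\ge J(\pi^j)-\mathrm{Deg}(T)$ for all $j\le k$. Averaging over $j\le k$ gives
$$
J^*-J(\pi^k)\le \mathrm{Regret}(T)/k+\mathrm{Deg}(T)\qquad\text{for all }k\in[K].\tag{2.1}
$$

### 2.2 Linear Function Approximation

We work throughout under the linear mixture model (Ayoub et al., 2020), normalized as in Cai et al. (2020).

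**Assumption 2.1.** There are a known map $\psi:\mathcal S\times\mathcal A\times\mathcal S\to\mathbb R^d$ and unknown vectors $\theta_h$ with $\|\theta_h\|_2\le\sqrt d$ such that $\mathcal P_h(x'|x,a)=\psi(x,a,x')^\top\theta_h$. Moreover, $\|\sum_{x'}\psi(x,a,x')V(x')\|_2\le\sqrt dH$ for all $(x,a)$ and all $V:\mathcal S\to[0,H]$.

Take $V$ to be $H$ times the indicator of the set where one coordinate of $\psi$ is positive, or where it is negative. Summing over coordinates and signs gives
$$
\sum_{x'}\|\psi(x,a,x')\|_2\le2d^{3/2}.\tag{2.2}
$$
Write $P_\theta=\psi^\top\theta$. Let $\Theta$ be the compact convex set of all $\theta$ with $\|\theta\|_2\le\sqrt d$ for which $P_\theta$ is a transition kernel.

## 3 Algorithm and Theory

### 3.1 OPPO and a Likelihood-Based Variant

Both algorithms start from the uniform policy $\pi^1$. After episode $k$, they evaluate $\pi^k$ and then improve it.

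**Policy Improvement Step.** Given estimates $Q^k_h$, set
$$
\pi_h^{k+1}(\cdot|x)\propto\pi_h^k(\cdot|x)\exp\bigl(\alpha Q_h^k(x,\cdot)\bigr).\tag{3.1}
$$

**Policy Evaluation Step.** Set $V^k_{H+1}=0$. For $h=H,\dots,1$, let $\phi_h^k(x,a)=\sum_{x'}\psi(x,a,x')V^k_{h+1}(x')$, compute $Q_h^k$ as below, and put $V_h^k=\langle Q_h^k,\pi_h^k\rangle$.

*OPPO* (Cai et al., 2020) uses ridge regression. With $\varphi_h^\tau=\phi_h^\tau(x_h^\tau,a_h^\tau)$ and $\Lambda_h^k=I+\sum_{\tau<k}\varphi_h^\tau\varphi_h^{\tau\top}$, it sets
$$
Q_h^k=\min\Bigl\{r_h^k+\phi_h^{k\top}(\Lambda_h^k)^{-1}\sum_{\tau<k}\varphi_h^\tau V^\tau_{h+1}(x^\tau_{h+1})+\beta\|\phi_h^k\|_{(\Lambda_h^k)^{-1}},\;H-h+1\Bigr\}^+.
$$
Here $\beta=C_0\sqrt{dH^2L}$, where $C_0>1$ is their absolute constant.

*OPPO-L* uses nested confidence sets $\mathcal C_h^k\subseteq\Theta$ and sets
$$
Q_h^k(x,a)=r_h^k(x,a)+\max_{\theta\in\mathcal C_h^k}\phi_h^k(x,a)^\top\theta .\tag{3.2}
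$$
The sets are maintained separately for each $h$. Let $\gamma=6dL$ and $\nu=1/(2d^{3/2}K)$. Initialize $\mathcal C_h^1=\Theta$, $\Sigma_h^1=I$ and $s=1$. At the end of episode $k$, do the following.

1. Writing $\psi=\psi(x_h^k,a_h^k,x')$, set
$$
M_h^k=\sum_{x':\,\psi\ne0}\frac{\psi\psi^\top}{\max_{\theta\in\mathcal C_h^k}\psi^\top\theta+\nu\|\psi\|_2},\qquad\Sigma_h^{k+1}=\Sigma_h^k+M_h^k .
$$
2. If $\det\Sigma_h^{k+1}\le2\det\Sigma_h^s$, keep $\mathcal C_h^{k+1}=\mathcal C_h^k$.
3. Otherwise *refresh*. With $\mathcal L_h^k(\theta)=\prod_{\tau\le k}P_\theta(x^\tau_{h+1}|x_h^\tau,a_h^\tau)$, set $s=k+1$ and
$$
\mathcal C_h^{k+1}=\Bigl\{\theta\in\mathcal C_h^k:\ \mathcal L_h^k(\theta)\ge e^{-\gamma}\max_{\mathcal C_h^k}\mathcal L_h^k\Bigr\}.
$$

These sets are nonempty, compact and convex. We make no claim about the cost of optimizing over them. Likelihood confidence sets (Liu et al., 2023; Z. Wang et al., 2024), the restriction to valid kernels (Zhou, He and Gu, 2021) and determinant doubling (Abbasi-Yadkori et al., 2011) are known devices.

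In both algorithms, $Q_h^k$ takes values in $[0,H-h+1]$. It is measurable with respect to the $\sigma$-algebra $\mathcal F_k$ generated by the first $k-1$ trajectories and $r^1,\dots,r^k$.

### 3.2 Degradation and Regret Analysis

**Theorem 3.1 (OPPO Is Nearly Monotone).** Let $0<\alpha\le H^{-2}$. With probability at least $1-\zeta$, OPPO satisfies
$$
\mathrm{Deg}(T)\le C\alpha\,d^2H^4L^2,\qquad
\mathrm{Regret}(T)\le\frac{H\log|\mathcal A|}{\alpha}+CdH^2L\sqrt K+\alpha H^3K .
$$

The published stepsize $\alpha=\sqrt{2\log|\mathcal A|/(HT)}$ is admissible once $K\ge2H^2\log|\mathcal A|$. It gives $\mathrm{Deg}(T)=\tilde O(d^2H^3\sqrt{\log|\mathcal A|/K})$. In the stationary setting, (2.1) gives the same bound for $J^*-J(\pi^K)$.

**Theorem 3.2 (Upper Bound).** Let $0<\alpha\le H^{-2}$, and let $N=Cd^2H^3L^3$ for a suitable $C\ge1$. With probability at least $1-\zeta$, OPPO-L satisfies
$$
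\mathrm{Deg}(T)\le\alpha N,\qquad
\mathrm{Regret}(T)\le\frac{H\log|\mathcal A|}{\alpha}+\sqrt{NK}+\alpha H^3K .
$$
In the stationary setting, the term $\alpha H^3K$ can be replaced by $7dH^3L$.

In that setting, for $K\ge H^2\log|\mathcal A|$, the choice $\alpha=\sqrt{H\log|\mathcal A|/(NK)}$ gives $J^*-J(\pi^K)=\tilde O(dH^2\sqrt{\log|\mathcal A|/K})$. Up to the factor $\sqrt{\log|\mathcal A|}$, the last policy thus has the rate that Cai et al. obtain for a random one.

**Theorem 3.3 (Lower Bound).** Let $H\ge42$. There is a finite family of stationary MDPs with three states, two actions, deterministic transitions and a common known reward, satisfying Assumption 2.1 with $d=5$, that has the following property. If an algorithm has $\mathbb E[\mathrm{Deg}(T)]\le\varepsilon$ on every member, then on some member
$$
\mathbb E[\mathrm{Regret}(T)]\ge c\min\Bigl\{HK,\ \frac{H^4}{\varepsilon+H2^{-H/6}}\Bigr\}.
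$$
If in addition every $\pi^k$ is deterministic and $\varepsilon\le cH^2$, then $\mathbb E[\mathrm{Regret}(T)]\ge cHK$ on some member.

Consider all stationary MDPs satisfying Assumption 2.1 with given $d$, $|\mathcal A|$ and $H$. Let $R^*(\varepsilon)$ be the infimum of the worst-case expected regret over algorithms whose expected degradation is at most $\varepsilon$ on each of them.

**Corollary 3.4 (Price of Monotonicity).** Fix $d\ge5$ and $|\mathcal A|\ge8$. For all $H\ge42$, $K\ge1$ and $H2^{-H/6}\le\varepsilon\le H$,
$$
R^*(\varepsilon)=\tilde\Theta\Bigl(\min\Bigl\{HK,\ \sqrt{H^3K}+\frac{H^4}{\varepsilon}\Bigr\}\Bigr).
$$

Section 4 outlines the arguments, and Appendices B and C complete them.

**Discussion of Mechanisms.** An optimistic error of size $z_k$ in episode $k$ adds about $z_k$ to the regret, but only about $\alpha z_k^2$ to the degradation. The error can mislead the update only among actions whose estimated values differ by $O(z_k)$. The update then moves probability $O(\alpha z_k)$ among them, at a loss of $O(z_k)$ per unit moved. Potential arguments show that $\sum_kz_k^2$ is logarithmic in $K$. The lower bound has the same form. If $p_k$ is the probability of reaching unexplored territory in episode $k$, then progress is governed by $\sum_kp_k$ and degradation by $\sum_kp_k^2$.

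Cai et al. ask whether a conservative step is less efficient than a greedy one when the reward is stationary. They observe that both give $\sqrt K$-regret, and locate the advantage of the conservative step in its robustness to adversaries. Theorems 3.1 and 3.3 show that it also has an advantage with no adversary. Any method that plays deterministic policies and has sublinear regret suffers degradation $\Omega(H^2)$, whereas the degradation of OPPO tends to zero.

## 4 Proof Sketch

### 4.1 Reduction to the Evaluation Error

Define the one-step overestimate and its sum along a trajectory by
$$
b_h^k=Q_h^k-r_h^k-\mathbb P_hV^k_{h+1},\qquad Z_k=\sum_{h=1}^Hb_h^k(x_h,a_h).
$$
Unrolling the Bellman equation gives
$$
\delta_h^k(x,a):=Q_h^k(x,a)-Q_h^{\pi^k,k}(x,a)=\mathbb E_{\pi^k}\Bigl[\sum_{i\ge h}b_i^k(x_i,a_i)\Bigm|x_h=x,\ a_h=a\Bigr].\tag{4.1}
$$
The next two lemmas hold for the update (3.1) with any estimates $Q_h^k\in[0,H]$. They do not use Assumption 2.1.

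**Lemma 4.1 (One-Step Degradation).** If $\alpha\le H^{-2}$, then $J_k(\pi^k)-J_k(\pi^{k+1})\le\alpha\operatorname{Var}_{\pi^k}(Z_k)$.

This is an analogue of the descent lemma for biased gradients (see Ajalloeian and Stich, 2020). What matters here is that the bias is measured under the policy that is collecting the data, so no coverage coefficient appears.

**Lemma 4.2 (Regret Decomposition).** The functions $g_h^k=\langle Q_h^k,\pi_h^{k+1}-\pi_h^k\rangle$ satisfy $0\le g_h^k\le\alpha H^2$. Suppose that
$$
b_h^k\ge0\ \text{ for all }k,h,\qquad\text{and}\qquad\sum_{k=1}^K\mathbb E_{\pi^k}[Z_k^2]\le N.\tag{4.2}
$$
Then
$$
\mathrm{Regret}(T)\le\frac{H\log|\mathcal A|}{\alpha}+\sqrt{NK}+\sum_{h=1}^H\sup_x\sum_{k=1}^Kg_h^k(x).
$$

### 4.2 Second Moment of the Evaluation Error

It remains to establish (4.2). The summability of squared confidence widths goes back to Dani et al. (2008).

**Lemma 4.3 (Second Moment for OPPO).** With probability at least $1-\zeta$, OPPO satisfies (4.2) with $N=Cd^2H^4L^2$.

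To save a factor of $H$, we measure the uncertainty of OPPO-L in a way that adapts to the variance of the next value. Put $\Delta_\theta=P_\theta-\mathcal P_h$. With the convention $0/0=0$, define
$$
w_h^k(x,a)=\sup_{\theta\in\mathcal C_h^k}\sum_{x'}\frac{\Delta_\theta(x'|x,a)^2}{\mathcal P_h(x'|x,a)+|\Delta_\theta(x'|x,a)|}\in[0,2].
$$

**Lemma 4.4 (Confidence Width).** With probability at least $1-\zeta/2$, OPPO-L satisfies $\theta_h\in\mathcal C_h^k$ for all $k$ and $h$, and $\sum_kw_h^k(x_h^k,a_h^k)\le Cd^2L^2$ for all $h$.

**Lemma 4.5 (Second Moment for OPPO-L).** With probability at least $1-\zeta$, OPPO-L satisfies (4.2) with $N=Cd^2H^3L^3$.

### 4.3 The Hard Instance

The lower bound uses a combination lock with three parts. Mistakes in the first part are harmless, which prevents the agent from starting with a poor policy and paying for exploration out of later gains. The last part postpones the prize. In the middle part, each step hides a fair coin that decides whether a mistake there is costly.

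Whenever the agent explores a new step, its current policy loses, on average, at least half of its probability of reaching unexplored territory. Restoring that probability changes the value by an amount that depends on an unseen coin. The agent therefore cannot cancel the change by adjusting the policy elsewhere.

## 5 Conclusion

OPPO explores while giving up only a vanishing amount of monotonicity. With a variance-adaptive evaluation step, its update attains the optimal tradeoff between regret and degradation in $H$, $K$ and $\varepsilon$. The upper bound on the additive price exceeds the lower bound by a factor of $d^2\log|\mathcal A|$ and logarithms. Closing this gap remains open.

## A Proofs of Lemmas in Section 4

### A.1 Proof of Lemma 4.1

Fix $h$ and $x$, and abbreviate $Q=Q_h^k(x,\cdot)$ and $\delta=\delta_h^k(x,\cdot)$. For $t\in[0,\alpha]$, let $p_t\propto\pi_h^k(\cdot|x)e^{tQ}$. Then $p_0=\pi_h^k(\cdot|x)$, $p_\alpha=\pi_h^{k+1}(\cdot|x)$ and $p_t\le e^{\alpha H}p_0$. The true Q-function is $Q-\delta$, and
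$$
\frac{d}{dt}\langle Q-\delta,p_t\rangle=\operatorname{Cov}_{p_t}(Q-\delta,Q)=\operatorname{Var}_{p_t}\Bigl(Q-\frac\delta2\Bigr)-\frac14\operatorname{Var}_{p_t}(\delta)\ge-\frac{e^{\alpha H}}4\operatorname{Var}_{p_0}(\delta).
$$
The last step uses $\operatorname{Var}_{p_t}(\delta)\le\mathbb E_{p_t}[(\delta-\mathbb E_{p_0}\delta)^2]$.

The performance difference lemma (Kakade and Langford, 2002) states that
$$
J_k(\pi^{k+1})-J_k(\pi^k)=\sum_h\mathbb E_{\pi^{k+1}}\bigl[\langle Q_h^{\pi^k,k},\pi_h^{k+1}-\pi_h^k\rangle(x_h)\bigr].
$$
The law of $x_h$ under $\pi^{k+1}$ is at most $e^{\alpha H(h-1)}$ times its law under $\pi^k$. Integrating over $t$ and changing measure, we get
$$
J_k(\pi^k)-J_k(\pi^{k+1})\le\frac{\alpha e^{\alpha H^2}}4\sum_h\mathbb E_{\pi^k}\Bigl[\bigl(\delta_h^k(x_h,a_h)-\langle\delta_h^k,\pi_h^k\rangle(x_h)\bigr)^2\Bigr].
$$
By (4.1), the quantity being squared is the increment of the Doob martingale of $Z_k$ when $a_h$ is revealed. Martingale increments are orthogonal, so the sum is at most $\operatorname{Var}_{\pi^k}(Z_k)$. Finally, $e^{\alpha H^2}\le e<4$. ∎

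### A.2 Proof of Lemma 4.2

In the notation of A.1, $g_h^k(x)=\int_0^\alpha\operatorname{Var}_{p_t}(Q)\,dt\in[0,\alpha H^2]$.

The rest follows Cai et al. (2020). For any policy $\pi$, telescoping $V_h^k(x_h)$ along its trajectory gives
$$
J_k(\pi)-V_1^k(x_1)=\sum_h\mathbb E_\pi\bigl[\langle Q_h^k,\pi_h-\pi_h^k\rangle(x_h)-b_h^k(x_h,a_h)\bigr].
$$
Subtract the same identity for $\pi^k$. Since $b_h^k\ge0$,
$$
J_k(\pi)-J_k(\pi^k)\le\sum_h\mathbb E_\pi\bigl[\langle Q_h^k,\pi_h-\pi_h^{k+1}\rangle(x_h)+g_h^k(x_h)\bigr]+\mathbb E_{\pi^k}[Z_k].
$$
At every state, (3.1) implies
$$
\alpha\langle Q_h^k,\pi_h-\pi_h^{k+1}\rangle=D_{\rm KL}(\pi_h\|\pi_h^k)-D_{\rm KL}(\pi_h\|\pi_h^{k+1})-D_{\rm KL}(\pi_h^{k+1}\|\pi_h^k).
$$
The sum of the right side over $k$ is at most $\log|\mathcal A|$. By the Cauchy–Schwarz inequality, $\sum_k\mathbb E_{\pi^k}[Z_k]\le\sqrt{NK}$. ∎

### A.3 Proof of Lemma 4.3

Lemma 4.3 of Cai et al. (2020), which imposes no condition on $\alpha$, states that with probability at least $1-\zeta/2$,
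$$
0\le b_h^k(x,a)\le2\beta\|\phi_h^k(x,a)\|_{(\Lambda_h^k)^{-1}}\qquad\text{for all }k,h,x,a.
$$
We also have $b_h^k\le H\le\beta$. On this event, therefore,
$$
Z_k^2\le4H\beta^2Y_k,\qquad\text{where }\ Y_k=\sum_h\min\bigl\{1,\|\phi_h^k(x_h,a_h)\|^2_{(\Lambda_h^k)^{-1}}\bigr\}\in[0,H].
$$
Since $\|\varphi_h^k\|_2^2\le dH^2$, Lemma D.3 bounds the sum of the $Y_k$ along the executed trajectories by $2dH\log(1+H^2K)\le4dHL$. By Lemma D.1, $\sum_k\mathbb E_{\pi^k}[Y_k]\le12dHL$ with probability at least $1-\zeta/2$. Hence (4.2) holds with $N=48dH^2\beta^2L$. ∎

### A.4 Proof of Lemma 4.4

By (2.2), $\sum_{x'}\nu\|\psi\|_2\le1/K$ and $\operatorname{tr}M_h^k\le4d^3K$. Lemma D.3 then gives
$$
\log\det\Sigma_h^{K+1}\le d\log(1+4d^2K^2)\le2dL.\tag{A.1}
$$

**Likelihood ratios.** Let $\mathcal N\subseteq\Theta$ be a $\nu$-net of size at most $(1+4d^2K)^d\le e^{2dL}$. Fix $h$ and $\vartheta\in\mathcal N$. Define functions of the next state by
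$$
p_\tau=\mathcal P_h(\cdot|x_h^\tau,a_h^\tau),\qquad u_\tau=P_\vartheta(\cdot|x_h^\tau,a_h^\tau)+\nu\|\psi(x_h^\tau,a_h^\tau,\cdot)\|_2 .
$$
Then $u_\tau$ has total mass at most $1+1/K$. Put $\rho_\tau=\sum_{x'}\sqrt{u_\tau p_\tau}>0$ and $R_k=\prod_{\tau\le k}(u_\tau/p_\tau)(x^\tau_{h+1})$. The processes
$$
R_k(1+1/K)^{-k}\qquad\text{and}\qquad\sqrt{R_k}\Big/\prod_{\tau\le k}\rho_\tau
$$
are nonnegative supermartingales starting at $1$. By Ville's inequality, both stay below $e^{\gamma-1}$ for all $h$, $\vartheta$ and $k\le K$, except with probability $2H|\mathcal N|e^{1-\gamma}\le\zeta/2$. We work on this event.

Given $\theta\in\Theta$, choose $\vartheta\in\mathcal N$ within distance $\nu$. Then $q_\tau:=P_\theta(\cdot|x_h^\tau,a_h^\tau)\le u_\tau$, so
$$
\mathcal L_h^k(\theta)/\mathcal L_h^k(\theta_h)\le R_k\le e^\gamma .
$$
Hence $\theta_h$ is never removed.

Suppose next that $\theta$ survives a refresh at the end of episode $k$. Then $R_k\ge e^{-\gamma}$, and so $-\sum_{\tau\le k}\log\rho_\tau\le3\gamma/2-1$. Write $D^2(p,q)=\sum_{x'}(\sqrt p-\sqrt q)^2$. We have
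$$
D^2(u_\tau,p_\tau)\le2-2\rho_\tau+\frac1K\le-2\log\rho_\tau+\frac1K,\qquad D^2(u_\tau,q_\tau)\le\|u_\tau-q_\tau\|_1\le\frac1K .
$$
The triangle inequality for $D$ now gives $\sum_{\tau\le k}D^2(q_\tau,p_\tau)\le2(3\gamma-1)+2=6\gamma$.

**An enclosing ellipsoid.** Both this $\theta$ and $\theta_h$ belong to every earlier confidence set. For $\tau\le k$, therefore,
$$
\|\theta-\theta_h\|^2_{M_h^\tau}\le\sum_{x'}\frac{(q_\tau-p_\tau)^2}{\max\{q_\tau,p_\tau\}}\le4D^2(q_\tau,p_\tau).
$$
With $s=k+1$, it follows that $\|\theta-\theta_h\|^2_{\Sigma_h^s}\le4d+24\gamma\le25\gamma$ for all $\theta\in\mathcal C_h^s$. This also holds for $s=1$.

For an arbitrary episode $k$, let $s\le k$ be the reference index in force. Then $\mathcal C_h^k=\mathcal C_h^s$, $\Sigma_h^k\succeq\Sigma_h^s$ and $\det\Sigma_h^k\le2\det\Sigma_h^s$. The last two facts imply $\Sigma_h^k\preceq2\Sigma_h^s$. Thus
$$
\|\theta-\theta_h\|^2_{\Sigma_h^k}\le50\gamma\qquad\text{for all }\theta\in\mathcal C_h^k.\tag{A.2}
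$$

**Summing the widths.** At $(x_h^k,a_h^k)$, let $B(x')=\max_{\theta\in\mathcal C_h^k}|\Delta_\theta(x')|$. The map $t\mapsto t^2/(p+t)$ is increasing, so $w_h^k\le\sum_{x'}B^2/(p_k+B)$.

The terms with $B\le\nu\|\psi\|_2$ contribute at most $1/K$. For the other terms, the denominator in $M_h^k$ is at most $2(p_k+B)$, and (A.2) gives $B^2\le50\gamma\|\psi\|^2_{(\Sigma_h^k)^{-1}}$. Using also $w_h^k\le2$, we obtain
$$
w_h^k(x_h^k,a_h^k)\le\frac1K+100\gamma\min\bigl\{1,\operatorname{tr}\bigl((\Sigma_h^k)^{-1}M_h^k\bigr)\bigr\}.
$$
By Lemma D.3 and (A.1), the sum over $k$ is at most $1+400\gamma dL$. ∎

### A.5 Proof of Lemma 4.5

Work on the event of Lemma 4.4, on which $b_h^k\ge0$. Fix $k$ and drop it from the notation. Let $\sigma_h^2=\mathbb P_hV_{h+1}^2-(\mathbb P_hV_{h+1})^2$.

**One step.** The following mean–variance bound is of the type used by K. Wang et al. (2024). Fix $(x,a)$ and put $\mu=\mathbb P_hV_{h+1}(x,a)$. Since $\Delta_\theta$ sums to zero,
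$$
b_h(x,a)=\max_{\theta\in\mathcal C_h}\sum_{x'}\Delta_\theta(x')\bigl(V_{h+1}(x')-\mu\bigr).
$$
By the Cauchy–Schwarz inequality, the terms with $|\Delta_\theta|\le\mathcal P_h$ contribute at most $\sigma_h\sqrt{2w_h}$. For the other terms, $|\Delta_\theta|\le2\Delta_\theta^2/(\mathcal P_h+|\Delta_\theta|)$, so they contribute at most $2Hw_h$.

Along a trajectory, put $U=\sum_h\sigma_h^2(x_h,a_h)$ and $W=\sum_hw_h(x_h,a_h)$. Then $Z\le\sqrt{2UW}+2HW$. Multiplying by $Z$ and using $Z\sqrt{2UW}\le Z^2/2+UW$ gives
$$
Z^2\le(2U+4HZ)W.\tag{A.3}
$$

**Tails of $Z$ and $U$.** Let $\mathbb E'$ denote expectation under $\pi^k$ given $(x_h,a_h)$. By (4.1), $\mathbb E'\sum_{i\ge h}b_i\le H$. Also, $V_{i+1}^2\le\langle Q_{i+1}^2,\pi_{i+1}\rangle$, $V_{H+1}=0$ and $0\le\mathbb P_iV_{i+1}\le Q_i\le H$. Therefore
$$
\mathbb E'\sum_{i\ge h}\sigma_i^2\le\mathbb E'\sum_{i\ge h}\bigl(Q_i^2-(\mathbb P_iV_{i+1})^2\bigr)\le2H\,\mathbb E'\sum_{i\ge h}(Q_i-\mathbb P_iV_{i+1})=2HQ_h(x_h,a_h)\le2H^2.
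$$
Apply Lemma D.2 with $n=\lceil3L\rceil$. Outside a set of trajectories of probability at most $2T^{-2}$, we have $Z\le2Hn$ and $U\le4H^2n$. On the exceptional set, $Z\le H^2$. By (A.3),
$$
\mathbb E_{\pi^k}[Z_k^2]\le16H^2n\,\mathbb E_{\pi^k}[W_k]+2H^2/K^2 .
$$
By Lemmas 4.4 and D.1, $\sum_k\mathbb E_{\pi^k}[W_k]\le Cd^2HL^2$, except with a further probability $\zeta/2$. Summing over $k$ completes the proof. ∎

## B Proofs of the Upper Bounds

### B.1 Proof of Theorems 3.1 and 3.2

Under (4.2), Lemma 4.1 gives $\mathrm{Deg}(T)\le\alpha N$. Lemma 4.2 with $g_h^k\le\alpha H^2$ gives the regret bounds containing $\alpha H^3K$. Lemmas 4.3 and 4.5 supply the two values of $N$.

It remains to treat OPPO-L in the stationary setting. We adapt the telescoping argument for exact natural policy gradient (Agarwal et al., 2021; Jonckheere et al., 2023). Define $Q^{K+1}$ and $V^{K+1}$ by one further evaluation step.

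Suppose that no set is refreshed at the end of episode $k$. The right side of (3.2) is monotone in $V_{h+1}$, because each $P_\theta$ is nonnegative. Since $g_h^k\ge0$, backward induction on $h$ gives $Q_h^{k+1}\ge Q_h^k$ and
$$
V_h^{k+1}\ge\langle Q_h^k,\pi_h^{k+1}\rangle=V_h^k+g_h^k .
$$
In every other episode we use the trivial bound $g_h^k\le V_h^{k+1}-V_h^k+2H$. Each refresh at least doubles a determinant, so by (A.1) there are at most $3dHL$ such episodes. Hence $\sum_kg_h^k(x)\le H+6dH^2L\le7dH^2L$. Substituting this into Lemma 4.2 proves the claim. ∎

### B.2 Upper Bound in Corollary 3.4

A constant policy has no degradation and regret at most $HK$. This suffices when $\varepsilon<H^3/K$.

Otherwise, run OPPO-L with $\zeta=\varepsilon/(3T)$ and $\alpha=\varepsilon/(2N)$. Then $L=O(\log(dT))$. Also $\alpha\le H^{-2}$, because $\varepsilon\le H$ and $N\ge H^3$. Degradation and regret never exceed $T$, so Theorem 3.2 gives $\mathbb E[\mathrm{Deg}(T)]\le\varepsilon/2+\varepsilon/3$ and
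$$
\mathbb E[\mathrm{Regret}(T)]\le\frac{2NH\log|\mathcal A|}{\varepsilon}+\sqrt{NK}+7dH^3L+\frac\varepsilon3=\tilde O\Bigl(d\sqrt{H^3K}+\frac{d^2H^4\log|\mathcal A|}{\varepsilon}\Bigr).\qquad∎
$$

## C Proofs of the Lower Bounds

### C.1 Proof of Theorem 3.3

**The family.** Let $m=\lfloor H/6\rfloor\ge7$. The states are $\mathsf{on}$, $\mathsf{safe}$ and $\mathsf{trap}$, with $x_1=\mathsf{on}$. The last two are absorbing. An instance is specified by bits $(a_h^*,y_h)_{h\le3m}$.

At a step $h\le3m$ in state $\mathsf{on}$, action $a_h^*$ stays in $\mathsf{on}$. The other action leads to $\mathsf{trap}$ if $y_h=1$ and to $\mathsf{safe}$ if $y_h=0$. These steps give no reward. At steps $h>3m$, all states are absorbing, and the rewards in $\mathsf{on}$, $\mathsf{safe}$ and $\mathsf{trap}$ are $1$, $1/2$ and $0$. Each $\mathcal P_h$ is one of five known kernels. Taking these as the coordinates of $\psi$ verifies Assumption 2.1 with $d=5$.

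Draw all $a_h^*$, and the $y_h$ with $m<h\le2m$, as independent fair bits. Set the remaining $y_h$ to zero. Expectations below include this prior, so $\mathbb E[\mathrm{Deg}(T)]\le\varepsilon$.

Let $q_h^k=\prod_{i<h}\pi_i^k(a_i^*|\mathsf{on})$ be the probability that $\pi^k$ is in $\mathsf{on}$ at step $h\le 3m+1$. With $G=(H-3m)/2\ge H/4$, we have $J^*=2G$ and $J(\pi^k)=G(1+f_k)$, where
$$
f_k=q^k_{3m+1}-\sum_{h=m+1}^{2m}y_h\,(q_h^k-q_{h+1}^k).\tag{C.1}
$$

**The frontier.** Let $F_k$ be the least $h\ge m+1$ such that none of the first $k-1$ trajectories has $x_h=\mathsf{on}$, and let $F_k=\infty$ if there is none. Call episode $k$ *active* if $F_k\le2m$, and let $I_k$ be the indicator of this event. The active episodes form an initial segment containing episode $1$.

Let $\mathcal G_k$ be generated by the algorithm's random seed, the first $k-1$ trajectories and the bits with index below $F_k$. The policies $\pi^1,\dots,\pi^k$ are $\mathcal G_k$-measurable. Two facts hold conditionally on $\mathcal G_k$.

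- **(a)** The bits with index at least $F_k$ have their prior law, because the likelihood of the past trajectories does not involve them.
- **(b)** For $F_k\le h\le3m$, the event $\{x_h^k=\mathsf{on}\}$ is independent of the bits with index at least $h$, because $q_h^k$ does not involve them.

Define
$$
p_k=I_k\,q^k_{F_k},\qquad p_k'=I_{k+1}\,q^k_{F_{k+1}},
$$
where each is zero when its indicator vanishes. These are the probabilities that $\pi^k$ reaches the old and the new frontier. They are measurable with respect to $\mathcal G_k$ and $\mathcal G_{k+1}$ respectively, and $p_k'\le p_k$.

**Step 1: exploring lowers the probability of reaching the frontier.** In an active episode, the event $\{x^k_{F_k}=\mathsf{on}\}$ has conditional probability $p_k$. On this event the frontier advances, so $p_k'\le p_k\,\pi^k_{F_k}(a^*_{F_k}|\mathsf{on})$. By (a) and (b), the last factor has conditional mean $1/2$. Hence
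$$
\mathbb E[p_k-p_k']\ge\mathbb E[p_k^2]/2.\tag{C.2}
$$

**Step 2: restoring this probability moves the value.** Condition on $\mathcal G_{k+1}$, suppose that episode $k+1$ is active, and put $j=F_{k+1}$. By (C.1), $f_{k+1}-f_k=X-y_jY$, where neither $X$ nor
$$
Y=(q_j^{k+1}-q_{j+1}^{k+1})-(q_j^k-q_{j+1}^k)
$$
involves $y_j$. Averaging $|X-y_jY|$ over $y_j$ gives $(|X|+|X-Y|)/2\ge Y/2$. Averaging $Y$ over $a_j^*$ gives $(p_{k+1}-p_k')/2$. If episode $k+1$ is inactive, then $p_{k+1}=p_k'=0$. Therefore
$$
\mathbb E[p_{k+1}-p_k']\le4\,\mathbb E\bigl[I_{k+1}|f_{k+1}-f_k|\bigr].\tag{C.3}
$$

**Step 3: the value has little room to move.** Let $\tau$ be the last active episode in $[K]$. Since $|z|=z+2(-z)^+$,
$$
\sum_{k<K}I_{k+1}|f_{k+1}-f_k|\le f_\tau-f_1+2\,\mathrm{Deg}(T)/G .
$$
By (C.1), $-f_1\le p_1$, and $\mathbb E[p_1]=2^{-m}$. Also $f_\tau\le\prod_{h=2m+1}^{3m}\pi_h^\tau(a_h^*|\mathsf{on})$.

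The indicator of $\{\tau=k\}$ equals $I_k\mathbf 1\{x_{2m}^k=\mathsf{on}\}$ for $k<K$, and $I_K$ for $k=K$. By (a) and (b), the bits $a^*_{2m+1},\dots,a^*_{3m}$ are thus still independent and fair given $\mathcal G_k$ and $\{\tau=k\}$. It follows that $\mathbb E[f_\tau]\le2^{-m}$, and
$$
\mathbb E\sum_{k<K}I_{k+1}|f_{k+1}-f_k|\le2\cdot2^{-m}+8\varepsilon/H.\tag{C.4}
$$

Now $\sum_{k\le K}(p_k-p_k')\le p_1+\sum_{k<K}(p_{k+1}-p_k')$. Combining (C.2)–(C.4), with $\eta=\varepsilon/H+2^{-m}$, gives
$$
\mathbb E\sum_{k\le K}p_k^2\le18\cdot2^{-m}+64\varepsilon/H\le64\eta.\tag{C.5}
$$

**Step 4: progress is slow.** In an active episode, for $i\ge0$ with $F_k+i\le2m$, the frontier passes $F_k+i$ with conditional probability $p_k2^{-i}$. Thus $\min\{F_k,2m+1\}$ increases by at most $2p_k$ in conditional expectation. It must increase by $m$ before an episode can be inactive. For $0\le n\le K$, (C.5) and the Cauchy–Schwarz inequality give
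$$
m\Pr(I_{n+1}=0)\le2\,\mathbb E\sum_{k\le n}p_k\le16\sqrt{\eta n}.\tag{C.6}
$$
So each episode $k\in[K]$ with $k-1\le m^2/(1024\eta)$ is active with probability at least $1/2$.

In an active episode, (a) gives $\mathbb E[f_k|\mathcal G_k]\le2^{-m}\le1/2$, so the conditional expected regret of that episode is at least $G/2$. The regret of every episode is nonnegative. Hence
$$
\mathbb E[\mathrm{Regret}(T)]\ge\frac H{16}\min\Bigl\{K,\frac{m^2}{1024\eta}\Bigr\}.
$$
Some instance has regret at least this average. Since $m\ge H/12$ and $2^{-m}\le2\cdot2^{-H/6}$, the first claim follows.

If all policies are deterministic, then $p_k=p_k^2$. By (C.5), the right side of (C.6) can be replaced by $128\eta$. For $\varepsilon\le H^2/6144$ and $m\ge7$, we have $\eta\le m/256$. Every episode is then active with probability at least $1/2$, and the expected regret is at least $HK/16$. ∎

### C.2 Lower Bound in Corollary 3.4

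Padding the features with zeros and duplicating actions extends lower bounds to larger $d$ and $|\mathcal A|$. Theorem 3.3 therefore gives $R^*(\varepsilon)\ge c\min\{HK,H^4/\varepsilon\}$. If $K<5H$, this minimum is $HK$ and we are done.

For $K\ge5H$, we use the episodic lower bound of Zhou, Gu and Szepesvári (2021), with dimension $4$ and parameter norm at most $2$. It states that every algorithm has expected regret $\Omega(\sqrt{H^3K})$ on some stationary linear mixture MDP with $8$ actions. Their normalization implies Assumption 2.1. The larger of the two bounds gives the claim. ∎

## D Supporting Lemmas

The following facts are standard, and we include their short proofs.

**Lemma D.1 (From Realized to Expected Sums).** Let $X_k\in[0,B]$ be $\mathcal F_{k+1}$-measurable. With probability at least $1-\zeta/2$,
$$
\sum_{k\le K}\mathbb E[X_k|\mathcal F_k]\le2\sum_{k\le K}X_k+2B\log(2/\zeta).
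$$

*Proof.* On $[0,1]$ we have $e^{-z}\le1-z/2$. Hence $\exp\bigl(\sum_k(\mathbb E[X_k|\mathcal F_k]/2-X_k)/B\bigr)$ has mean at most $1$. Apply Markov's inequality. ∎

**Lemma D.2 (Exponential Tail).** Suppose that functions $f_h\ge0$ satisfy $\mathbb E_\pi[\sum_{i\ge h}f_i(x_i,a_i)\,|\,x_h=x,a_h=a]\le B$ for all $h,x,a$. Then $\Pr_\pi(\sum_hf_h(x_h,a_h)>2Bn)\le2^{-n}$ for every integer $n\ge0$.

*Proof.* Stop at the first step $h$ at which the partial sum exceeds $2B(n-1)$. For the total to exceed $2Bn$, the terms from step $h$ onward must sum to more than $2B$. By Markov's inequality, this has conditional probability at most $1/2$. Conclude by induction on $n$. ∎

**Lemma D.3 (Elliptical Potential).** Let $\Sigma^1=I\in\mathbb R^{d\times d}$ and $\Sigma^{k+1}=\Sigma^k+M^k$ with $M^k\succeq0$. Then
$$
\sum_{k\le K}\min\bigl\{1,\operatorname{tr}\bigl((\Sigma^k)^{-1}M^k\bigr)\bigr\}\le2\log\det\Sigma^{K+1}\le2d\log\bigl(\operatorname{tr}\Sigma^{K+1}/d\bigr).
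$$

*Proof.* For $A\succeq0$, we have $\min\{1,\operatorname{tr}A\}\le2\log(1+\operatorname{tr}A)\le2\log\det(I+A)$. Apply this to $A=(\Sigma^k)^{-1/2}M^k(\Sigma^k)^{-1/2}$ and telescope. The second inequality is the AM–GM inequality for the eigenvalues. ∎
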